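\documentclass[10pt]{amsart}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\bs}{\beta^*}

\title[Dividend barrier in the dual model]{On the Dividend Barrier in the Dual
Model with Surplus-Dependent Costs: A Short Proof of an Optimality Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2010]{93E20, 91B30, 45D05}

\begin{document}

\begin{abstract}
We study dividends in the dual risk model with compound Poisson gains of finite
mean, a continuous positive cost function $p$ and a discount rate $q\geq0$.
Suppose that the first smooth-fit level $\bs$ is finite. A theorem of Marciniak
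and Palmowski (arXiv:1605.04584) states that the barrier at $\bs$ is optimal if
$p'+q>0$ on $[0,\bs]$. We give a short proof of its corrected, sharp form. If
$k(x)=p(x)+qx$ satisfies $k\leq k(\bs)$ below $\bs$, then this barrier is optimal
exactly when $k\geq k(\bs)$ above $\bs$. The latter condition is absent from the
original statement, and an example shows that it cannot be omitted. The proof
rests on one Volterra equation with a nonnegative kernel. It uses no exit
identities, second derivatives or concavity.

\vspace{3mm}
\noindent{\sc Keywords.} Dual model $\star$ dividends $\star$ barrier strategy
$\star$ smooth fit $\star$ Volterra equation
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

De Finetti \cite{Finetti} asked how a company should distribute its surplus so
that the expected present value of the dividends paid before ruin is as large as
possible. The natural candidate is a barrier strategy, which pays out any excess
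over a fixed level. For insurance risk processes its optimality was studied by
Azcue and Muler \cite{AM}, Avram et al.\ \cite{APP} and Loeffen \cite{Loeffen},
and for surplus-dependent premiums by Marciniak and Palmowski \cite{MPclassical}.
For diffusions, Shreve et al.\ \cite{SLG} assumed that the derivative of the drift
does not exceed the discount rate, and Saarinen \cite{Saarinen} recently found
necessary and sufficient conditions.

In the dual model the surplus falls because of running costs and rises by random
gains. Avanzi et al.\ \cite{AGS} analyzed barrier strategies for a constant cost
rate. Bayraktar et al.\ \cite{BKY} proved their optimality for spectrally positive
L\'evy processes by means of scale functions, and Moreno-Franco et al.\ \cite{MPS}
treated a version with terminal payoffs. The only proof known to us for a
surplus-dependent cost rate $p$ is that of Marciniak and Palmowski \cite{MP}. Let
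$v_\beta$ be the value of the barrier strategy at $\beta$, let $q$ be the discount
rate, and let $\bs$ be the first level with $v_\beta'(\beta-)=1$. Their main
result, \cite[Theorem 9]{MP}, assumes that $\bs<\infty$, $p\in C^1$ and $p'+q>0$
on $[0,\bs]$. It asserts that the barrier at $\bs$ is optimal and that its value
is the unique solution of an integro-differential equation.

That proof passes to a classical risk process and imports two exit functions and
their regularity from \cite{MPclassical}. It then solves an exit problem and a
capital injection problem for the reflected process, which yields $v_\beta$.
Finally it shows that $v_{\bs}$ is increasing, twice differentiable below the
barrier and concave, in order to conclude that $v_{\bs}'\geq1$.

Here we replace all these steps by one linear equation. Let gains distributed as
$C_1$ arrive at rate $\lambda$, and put $k(x)=p(x)+qx$. On $[0,\bs]$ the function
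$u=v_{\bs}'-1$ solves
\[
p(x)u(x)=k(\bs)-k(x)+\int_x^{\bs}\big(q+\lambda\p(C_1>y-x)\big)u(y)\,dy .
\]
The kernel is nonnegative, so $k\leq k(\bs)$ on $[0,\bs]$ gives $u\geq0$ by
iteration. The same equation with another constant in place of $k(\bs)$ constructs
every $v_\beta$, so regularity needs no separate proof. What remains is the
standard verification argument, which we include in full.

The statement in \cite{MP} needs one correction. Its proof uses $p'+q\geq0$ also
above $\bs$, where this was not assumed, and \emph{as printed the theorem is
false} (Example 1). Our Theorem \ref{main} shows that under the printed hypotheses
the conclusion holds if and only if $k\geq k(\bs)$ on $[\bs,\infty)$. We therefore
obtain the conclusion in every case in which it is true, in particular when
$p'+q>0$ on the whole half-line. These comments concern the arXiv text of
\cite{MP}; we have not seen the later journal version. A conference abstract
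\cite{Mabstract} announces necessary and sufficient conditions without stating
them, so we claim no priority for the correction.

Several ingredients come from earlier work. Positive kernels of this type go back
to Harrison and Resnick \cite{HR} in storage theory, and Czarna et al.\
\cite{CPRY} use Volterra equations to construct level-dependent scale functions.
Our equation is a rearrangement of the Fredholm equation \cite[(19)]{MP}, whose
kernel changes sign and which serves there only to prove that $\bs$ exists. The
condition above the barrier is the analogue of (D2) in \cite{Saarinen}, and we
prove its necessity by the waiting argument found in \cite{MPclassical,Saarinen}.
Our contribution is to put the equation in a form from which $v_{\bs}'\geq1$ can
be read off.

Section \ref{sec:dual} fixes the model and Section \ref{sec:volterra} derives the
Volterra equation. Section \ref{sec:main} computes the value of a barrier strategy
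and states the main results. Examples follow in Section \ref{sec:examples}, and
the remaining proofs are collected in Section \ref{sec:proofs}.

\section{The Dual Model}\label{sec:dual}

Let $S_t=\sum_{i=1}^{N(t)}C_i$ be a compound Poisson process with rate
$\lambda>0$ and positive gains $C_i$ with distribution $F$ and finite mean. Fix a
continuous cost function $p:[0,\infty)\to(0,\infty)$ and a discount rate $q\geq0$.
These are our only standing assumptions. We write
\[
\mu:=\lambda\E C_1,\qquad k(x):=p(x)+qx,\qquad K(z):=q+\lambda\p(C_1>z).
\]

A strategy $\pi$ is given by its cumulative dividends $L$, a nondecreasing
c\`adl\`ag process with $L_{0-}=0$, adapted to the usual augmentation of the
filtration of $S$. With initial capital $X_{0-}=x\geq0$, the surplus satisfies
\begin{equation}\label{X}
X_t=x-\int_0^tp(X_s)\,ds+S_t-L_t
\end{equation}
up to the ruin time $\sigma:=\inf\{t\geq0:X_t\leq0\}$. We call $\pi$ admissible if
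$\Delta L_t\leq X_{t-}+\Delta S_t$ for $t\leq\sigma$. Thus a gain may be paid out
on arrival, as in \cite{MPS}. (The constraint is printed as
$\Delta L_t\leq X_{t-}$ in \cite{MP}, but barrier strategies require the larger
class used here.) Put
\[
v_\pi(x):=\E_x\int_{[0,\sigma]}e^{-qt}\,dL_t,\qquad
v(x):=\sup_{\pi\text{ admissible}}v_\pi(x).
\]
A strategy is optimal if $v_\pi=v$ on $[0,\infty)$. The generator of the surplus
without dividends is
\[
\cA h(x)=-p(x)h'(x)+\lambda\int_0^\infty\big(h(x+z)-h(x)\big)\,dF(z).
\]

\section{The Volterra Equation}\label{sec:volterra}

For $\beta\geq0$ let $\cH_\beta$ be the class of functions
\[
h(x)=x+\int_0^{x\wedge\beta}u(y)\,dy,\qquad x\geq0,\quad u\in C[0,\beta].
\]
These are the continuous functions that vanish at $0$, are $C^1$ on $[0,\beta]$
and have slope one above $\beta$. For $x\leq\beta$, Fubini's theorem shows that
the jump part of $\cA h(x)$ equals
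$\mu+\lambda\int_x^\beta\p(C_1>y-x)u(y)\,dy$. Writing also
$h(x)=x+\int_0^\beta u-\int_x^\beta u$, we obtain, with
$c:=\mu-q\int_0^\beta u$,
\begin{equation}\label{key}
(\cA-q)h(x)=
\begin{cases}
c-k(x)-p(x)u(x)+\displaystyle\int_x^\beta K(y-x)u(y)\,dy,&0<x<\beta,\\[2mm]
c-k(x),&x>\beta.
\end{cases}
\end{equation}
This leads to the following classical fact.

\begin{lemma}\label{volterra}
For $g\in C[0,\beta]$ the equation
\begin{equation}\label{V}
p(x)u(x)=g(x)+\int_x^\beta K(y-x)u(y)\,dy,\qquad0\leq x\leq\beta,
\end{equation}
has exactly one solution $u=U_\beta g$ in $C[0,\beta]$. The map $U_\beta$ is
linear, and $g\geq0$ implies $U_\beta g\geq0$. If $g\in C[0,\infty)$, then
$U_\beta g(x)$ is jointly continuous on $\{0\leq x\leq\beta\}$.
\end{lemma}

\begin{proof}
The equation reads $u=g/p+Tu$, where
$Tu(x):=p(x)^{-1}\int_0^{\beta-x}K(z)u(x+z)\,dz$. For $\beta\leq B$ and
$M:=(q+\lambda)/\min_{[0,B]}p$, induction gives
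$|T^nu(x)|\leq\|u\|_\infty M^n(\beta-x)^n/n!$. Hence the unique solution is
$\sum_{n\geq0}T^n(g/p)$, and each term is nonnegative if $g$ is. For
$g\in C[0,\infty)$ each term is jointly continuous, by induction and bounded
convergence, and the series converges uniformly on $\{0\leq x\leq\beta\leq B\}$.
\end{proof}

\section{Optimal Dividend Strategy}\label{sec:main}

The barrier strategy $\pi_\beta$ immediately pays any excess of the surplus over
$\beta\geq0$ and pays nothing else. We write $v_\beta:=v_{\pi_\beta}$.

\subsection{HJB equations}
The Hamilton--Jacobi--Bellman equation of the problem is
$\max\{(\cA-q)h,\,1-h'\}=0$. Below a barrier no dividends are paid, which
corresponds to
\begin{equation}\label{IDE}
(\cA-q)h(x)=0,\qquad0<x<\beta.
\end{equation}

\begin{theorem}[Verification Theorem]\label{verif}
Let $h\in\cH_\beta$ solve \eqref{IDE}.
\begin{itemize}
\item[(i)] Then $h=v_\beta$.
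\item[(ii)] Suppose also that $h\in C^1[0,\infty)$ and $h'\geq1$. Then $\pi_\beta$
is optimal if and only if $(\cA-q)h\leq0$ on $(\beta,\infty)$.
\end{itemize}
\end{theorem}

Both parts follow from Dynkin's formula; see Section \ref{sec:verif}.

\subsection{Barrier Strategies}
By \eqref{key}, solving \eqref{IDE} in $\cH_\beta$ means finding a constant $c$
such that $u=U_\beta(c-k)$ satisfies $c=\mu-q\int_0^\beta u$. This is a linear
equation for $c$, and its solution is
\begin{equation}\label{cbeta}
c_\beta:=\frac{\mu+q\int_0^\beta U_\beta k}{1+q\int_0^\beta U_\beta1},\qquad
u_\beta:=U_\beta(c_\beta-k).
\end{equation}

\begin{theorem}\label{value}
The function $\beta\mapsto c_\beta$ is continuous on $[0,\infty)$, with
$c_0=\mu$. For every $\beta\geq0$ the function $v_\beta$ is the unique solution of
\eqref{IDE} in $\cH_\beta$, and
\begin{equation}\label{vbeta}
v_\beta(x)=x+\int_0^{x\wedge\beta}u_\beta,\qquad
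c_\beta=\mu-q\int_0^\beta u_\beta,\qquad
u_\beta(\beta)=\frac{c_\beta-k(\beta)}{p(\beta)}.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{volterra}, the denominator in \eqref{cbeta} is at least $1$ and both
integrals are continuous in $\beta$. We have just found the unique solution of
\eqref{IDE} in $\cH_\beta$, and it equals $v_\beta$ by Theorem \ref{verif}(i). The
last formula is \eqref{V} at $x=\beta$.
\end{proof}

\begin{remark}\label{ac}
Uniqueness extends to all absolutely continuous $h$ that vanish at $0$, have slope
one above $\beta$ and satisfy \eqref{IDE} almost everywhere. These are the side
conditions of \cite[Lemma 11]{MP}. Indeed, the equation expresses $h'$ as a
continuous function on $[0,\beta]$, so that $h\in\cH_\beta$.
\end{remark}

Following \cite{MP}, define
\[
\bs:=\inf\{\beta\geq0:v_\beta'(\beta-)=1\}.
\]
Here $v_\beta'(\beta-)=1+u_\beta(\beta)$. For $\beta=0$ we take this as the
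definition, which gives the value $\mu/p(0)$ used in \cite[(22)]{MP}. By Theorem
\ref{value}, $\bs$ is the infimum of the zeros of the continuous function
$\beta\mapsto c_\beta-k(\beta)$. Therefore
\begin{equation}\label{fit}
c_{\bs}=k(\bs)\qquad\text{whenever }\bs<\infty.
\end{equation}

This description also yields the existence result \cite[Theorem 8]{MP}, which we
use only in the examples.

\begin{theorem}\label{exist}
If $p(0)<\mu<k(\hat x)$ for some $\hat x>0$, then $0<\bs<\hat x$.
\end{theorem}

We now state the main result.

\begin{theorem}\label{main}
Suppose that $\bs<\infty$ and
\begin{equation}\label{below}
k(x)\leq k(\bs)\qquad\text{for }0\leq x\leq\bs.
\end{equation}
Then $\pi_{\bs}$ is optimal among all admissible strategies if and only if
\begin{equation}\label{above}
k(x)\geq k(\bs)\qquad\text{for }x\geq\bs.
\end{equation}
In that case $v=v_{\bs}$ is the unique function in $\cH_{\bs}$ that solves
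\eqref{IDE} on $(0,\bs)$ with $v'(\bs)=1$.
\end{theorem}

\begin{remark}
For $p\in C^1$ we have $k'=p'+q$. The hypothesis of \cite[Theorem 9]{MP} is $k'>0$
on $[0,\bs]$, which implies \eqref{below}. The inequality $k'\geq0$ above $\bs$,
used in \cite[Section 6.4]{MP}, implies \eqref{above}. Both \eqref{below} and
\eqref{above} hold whenever $k$ is nondecreasing.
\end{remark}

A little more work with the same equation removes \eqref{below}. This complement
is not used in the proof of Theorem \ref{main}.

\begin{proposition}\label{general}
Suppose only that $\bs<\infty$. Then $\pi_{\bs}$ is optimal if and only if
$p(0)\leq\mu$ and \eqref{above} holds.
\end{proposition}

\section{Examples}\label{sec:examples}

\textit{Example 1.} We show that \eqref{above} does not follow from the hypotheses
printed in \cite[Theorem 9]{MP}. Take $q=1$, $\lambda=4$ and exponential gains
with mean $1/3$, so that $\mu=4/3$. Let $p$ be smooth and nonincreasing, with
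\[
p(x)=1\quad\text{for }x\leq\tfrac12,\qquad
p(x)=\tfrac14\quad\text{for }x\geq\tfrac34.
\]
The gains have a density, and the surplus without dividends is at least
$x-t+S_t\to\infty$. So the standing assumptions of \cite{MP} hold. Since
$p(0)<\mu<k(1/2)=3/2$, Theorem \ref{exist} gives $0<\bs<1/2$. Hence $p'+q=1>0$ on
$[0,\bs]$, and all the printed hypotheses are met. However,
\[
k(3/4)=1<1+\bs=k(\bs),
\]
so $\pi_{\bs}$ is not optimal by Theorem \ref{main}. That $\pi_{\bs}$ can fail to
be optimal for a general cost function was conjectured in \cite[Remark 10]{MP}.

\medskip
\textit{Example 2.} Let $q>0$ and $a>0$. The cost functions studied numerically in
\cite{MP} are
\[
a\Big(2-\frac1{1+x}\Big),\qquad\frac{2a}{1+e^{-x}},\qquad a+\frac{0.1}{1+x},
\]
the last one with $q>0.1$. In each case, as for a constant cost, $k$ increases to
infinity on $[0,\infty)$. If $p(0)<\mu$, Theorems \ref{exist} and \ref{main} show
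that $0<\bs<\infty$ and that $\pi_{\bs}$ is optimal. The correction therefore does
not affect these examples.

\section{Appendix}\label{sec:proofs}

\subsection{Proof of the Verification Theorem \ref{verif}}\label{sec:verif}
Take an admissible strategy and a bounded stopping time $\tau\leq\sigma$. Suppose
that either $h\in C^1[0,\infty)$ or $X_s\in[0,\beta]$ for $0\leq s\leq\tau$. With
$L^c$ the continuous part of $L$, put
\[
D_\tau:=\int_0^\tau e^{-qs}h'(X_s)\,dL^c_s
+\sum_{0\leq s\leq\tau}e^{-qs}\big(h(X_s+\Delta L_s)-h(X_s)\big).
\]
Since $X_s+\Delta L_s=X_{s-}+\Delta S_s$, the chain rule for paths of finite
variation gives
\[
e^{-q\tau}h(X_\tau)+D_\tau=h(x)-\int_0^\tau e^{-qs}(ph'+qh)(X_s)\,ds
+\sum_{0<s\leq\tau}e^{-qs}\big(h(X_{s-}+\Delta S_s)-h(X_{s-})\big).
\]
All terms are integrable. Indeed, $h$ is Lipschitz, and by \eqref{X} the
nonnegative quantities $X_t$, $L_t$ and $\int_0^tp(X_s)\,ds$ add up to $x+S_t$ for
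$t\leq\sigma$. The jumps of $S$ have compensator $\lambda\,ds\,dF(z)$, so taking
expectations gives Dynkin's formula
\begin{equation}\label{dynkin}
\E_x\big[e^{-q\tau}h(X_\tau)\big]+\E_xD_\tau
=h(x)+\E_x\int_0^\tau e^{-qs}(\cA-q)h(X_s)\,ds.
\end{equation}

(i) Under $\pi_\beta$ the surplus stays in $[0,\beta]$ and lies in $(0,\beta)$ for
almost every $s<\sigma$. Hence the last integral vanishes. All dividends are lump
sums that bring the surplus down to $\beta$, and $h$ has slope one above $\beta$,
so $D_\tau=\int_{[0,\tau]}e^{-qs}dL_s$. Moreover $\sigma<\infty$ a.s., because a
gap between gains longer than $\beta/\min_{[0,\beta]}p$ causes ruin. Take
$\tau=t\wedge\sigma$ and let $t\to\infty$. The first term of \eqref{dynkin} tends
to zero, as $h$ is bounded on $[0,\beta]$ and $h(X_\sigma)=h(0)=0$. By monotone
convergence, $v_\beta(x)=h(x)$.

(ii) Now $(\cA-q)h$ is continuous. If it is nonpositive on $(\beta,\infty)$, then
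it is nonpositive everywhere. From $h'\geq1$ we get $h\geq0$ and
$D_\tau\geq\int_{[0,\tau]}e^{-qs}dL_s$ for every admissible $\pi$. Taking
$\tau=t\wedge\sigma$ in \eqref{dynkin} and letting $t\to\infty$ gives
$v_\pi\leq h=v_\beta$.

Conversely, suppose that $(\cA-q)h(x)>0$ for some $x>\beta$. Start from $x$, pay
nothing, and let $\tau$ be the minimum of $\varepsilon>0$ and the time of the
first gain. For small $\varepsilon$ we have $\tau<\sigma$ and $(\cA-q)h(X_s)>0$
for $s<\tau$. By \eqref{dynkin} and (i),
$\E_x[e^{-q\tau}v_\beta(X_\tau)]>v_\beta(x)$. By the strong Markov property, the
left side is the value of waiting until $\tau$ and then following $\pi_\beta$. So
$\pi_\beta$ is not optimal.
\qed

\subsection{Proof of Theorem \ref{exist}}
Let $b\in(0,\hat x)$ be the first point with $k(b)=\mu$, so that $k\leq\mu$ on
$[0,b]$. If $c_b>\mu$, then $u_b=U_b(c_b-k)\geq0$, and \eqref{vbeta} gives
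$c_b\leq\mu$, a contradiction. Thus $c_\beta-k(\beta)$ is positive at $\beta=0$
and nonpositive at $\beta=b$. By continuity its first zero lies in $(0,b]$.
\qed

\subsection{Proof of Theorem \ref{main}}\label{sec:mainproof}
By \eqref{fit}, \eqref{below} and Lemma \ref{volterra},
\[
u_{\bs}=U_{\bs}\big(k(\bs)-k\big)\geq0,\qquad u_{\bs}(\bs)=0.
\]
Hence $v_{\bs}\in C^1[0,\infty)$, with $v_{\bs}'\geq1$ and $v_{\bs}'(\bs)=1$. By
\eqref{key} and \eqref{fit},
\[
(\cA-q)v_{\bs}(x)=k(\bs)-k(x),\qquad x>\bs.
\]
Theorem \ref{verif}(ii) now shows that $\pi_{\bs}$ is optimal exactly when
\eqref{above} holds. Uniqueness is part of Theorem \ref{value}.
\qed

\subsection{Proof of Proposition \ref{general}}
If $p(0)=\mu$, then $\bs=0$ and Theorem \ref{main} applies.

Let $p(0)<\mu$. By continuity, $\bs>0$ and $u_a(a)>0$ for all $a<\bs$. We claim
that $u_\beta>0$ on $[0,\beta]$ for every $\beta<\bs$. Otherwise $u_\beta$ has a
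largest zero $a<\beta$ and is positive on $(a,\beta]$. Put $w:=u_\beta-u_a$ on
$[0,a]$. Subtracting the two equations \eqref{V} and using the middle formula of
\eqref{vbeta}, we find that $w=U_ag$ with
\begin{equation}\label{g}
g(x)=-q\int_0^aw(y)\,dy+\lambda\int_a^\beta\p(C_1>y-x)\,u_\beta(y)\,dy.
\end{equation}
This function is nondecreasing, and $g(a)=p(a)w(a)=-p(a)u_a(a)<0$. Thus $g<0$ on
$[0,a]$, and $w\leq0$ by Lemma \ref{volterra}. But then \eqref{g} gives $g\geq0$,
a contradiction which proves the claim. Letting $\beta\uparrow\bs$ in
$u_\beta=c_\beta U_\beta1-U_\beta k$, we get $u_{\bs}\geq0$. This is the only
consequence of \eqref{below} used in Section \ref{sec:mainproof}, so $\pi_{\bs}$
is optimal exactly when \eqref{above} holds.

Finally let $p(0)>\mu$. The same argument applied to $-u_\beta$ and $-u_a$ gives
$u_{\bs}\leq0$. If $u_{\bs}$ vanished identically, then \eqref{vbeta} would give
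$c_{\bs}=\mu$, while \eqref{V} at $x=0$ would give $c_{\bs}=p(0)$. Therefore
$v_{\bs}(\bs)<\bs=v_0(\bs)$, and $\pi_{\bs}$ is not optimal.
\qed

\begin{thebibliography}{99}

\bibitem{AGS} Avanzi, B., Gerber, H.U. and Shiu, E.S.W. (2007) Optimal dividends
in the dual model. \emph{Insurance: Mathematics and Economics}, \textbf{41},
111--123.

\bibitem{APP} Avram, F., Palmowski, Z. and Pistorius, M.R. (2007) On the optimal
dividend problem for a spectrally negative L\'evy process. \emph{Annals of Applied
Probability}, \textbf{17}, 156--180.

\bibitem{AM} Azcue, P. and Muler, N. (2005) Optimal reinsurance and dividend
distribution policies in the Cram\'er--Lundberg model. \emph{Mathematical
Finance}, \textbf{15}, 261--308.

\bibitem{BKY} Bayraktar, E., Kyprianou, A.E. and Yamazaki, K. (2013) On optimal
dividends in the dual model. \emph{ASTIN Bulletin}, \textbf{43}, 359--372.

\bibitem{CPRY} Czarna, I., P\'erez, J.-L., Rolski, T. and Yamazaki, K. (2017)
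Fluctuation theory for level-dependent L\'evy risk processes. arXiv:1712.00050.

\bibitem{Finetti} De Finetti, B. (1957) Su un'impostazione alternativa della
teoria collettiva del rischio. \emph{Transactions of the XVth International
Congress of Actuaries}, \textbf{2}, 433--443.

\bibitem{HR} Harrison, J.M. and Resnick, S.I. (1976) The stationary distribution
and first exit probabilities of a storage process with general release rule.
\emph{Mathematics of Operations Research}, \textbf{1}, 347--358.

\bibitem{Loeffen} Loeffen, R. (2008) On optimality of the barrier strategy in de
Finetti's dividend problem for spectrally negative L\'evy processes. \emph{Annals
of Applied Probability}, \textbf{18}, 1669--1680.

\bibitem{Mabstract} Marciniak, E. (2017) On the optimal dividend problem in the
dual model with surplus-dependent premiums: barrier strategies. Conference
abstract, Institute of Mathematics of the Polish Academy of Sciences.

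\bibitem{MPclassical} Marciniak, E. and Palmowski, Z. (2016) On the optimal
dividend problem for insurance risk models with surplus-dependent premiums.
\emph{Journal of Optimization Theory and Applications}, \textbf{168}, 723--742.

\bibitem{MP} Marciniak, E. and Palmowski, Z. (2016) On the optimal dividend
problem in the dual model with surplus-dependent premiums. arXiv:1605.04584.

\bibitem{MPS} Moreno-Franco, H.A., P\'erez, J.-L. and Sindeeva, I.V. (2026) An
optimal dividend problem with terminal value for the dual model under an
exponential random horizon. arXiv:2612.36681.

\bibitem{Saarinen} Saarinen, H. (2026) Barrier strategies in discounted and
ergodic singular control problems. arXiv:2612.36739.

\bibitem{SLG} Shreve, S.E., Lehoczky, J.P. and Gaver, D.P. (1984) Optimal
consumption for general diffusions with absorbing and reflecting barriers.
\emph{SIAM Journal on Control and Optimization}, \textbf{22}, 55--75.

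\end{thebibliography}

\end{document}
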